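# The Time Complexity of Average Reward Optimization in Goal-Only-Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of discounting Q-learners, the AR-IGE of Reinke, Uchibe and Doya, finds the best reward per step for every start state of a deterministic goal-only-reward MDP. We ask whether any algorithm can do this faster. For $n$ states and a bounded number of actions, relative error $\epsilon$ can be reached in time $\tilde O(n\cdot\min\{\epsilon^{-1/2},n^{1/2}\})$. Under the $k$-Cycle Hypothesis, no algorithm is polynomially faster. Down to $\epsilon=1/n$, the optimal time is attained by the ensemble itself, with suitably spaced discount factors. For smaller errors it can be beaten: exact ensembles need $\Omega(n^2)$ table entries, whereas our exact planner takes time $\tilde O(n^{3/2})$. For grid worlds and all other planar MDPs, a combination of both methods is exact in time $\tilde O(n^{4/3})$.

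**Keywords:** reinforcement learning, average reward, multiple discount factors, planning, fine-grained complexity

## 1 Introduction

In many episodic tasks an agent is paid only when it arrives at a goal. Let goal $g$ pay $r_g$ and lie $d(s,g)$ steps from the start state $s$. The agent may rank goals by (a) their discounted reward or (b) their reward per step:

$$\text{(a)}\quad V_\gamma(s)=\max_g\ \gamma^{d(s,g)-1}r_g\ ,\qquad\text{(b)}\quad \rho(s)=\max_g\ \frac{r_g}{d(s,g)}\ . \tag{1}$$

Objective (a) obeys a Bellman equation, so one backward search solves it for all start states. Objective (b) has no such equation, because the best goal for $s$ need not be the best goal for any successor of $s$.

Reinke, Uchibe and Doya [12] proved that each start state has a discount factor for which (a) selects an optimal goal of (b). Their Average Reward Independent Gamma Ensemble (AR-IGE) therefore solves (b) for all start states at once. It does so by solving the task many times over, and the proof lets the number of modules go to infinity.

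We ask whether this repetition is a weakness of the method or is forced by the problem. The table gives our answer for a bounded number of actions per state. The notation $\tilde O$ hides powers of $\log n$.

| Problem | Standard methods | This paper | Lower bound |
|---|---|---|---|
| Relative error $\epsilon=n^{-a}$, $0<a\le1$ | $\tilde O(n/\epsilon)$ | $\tilde O(n/\sqrt\epsilon)$ | $n^{1-o(1)}/\sqrt\epsilon$ |
| Exact | $O(n^2)$ | $\tilde O(n^{3/2})$ | $n^{3/2-o(1)}$ |
| Exact, planar | $O(n^2)$ | $\tilde O(n^{4/3})$ | open |

These lower bounds apply to all algorithms and assume the $k$-Cycle Hypothesis. Without any hypothesis, we also determine the necessary number of modules up to a constant factor.

We first review related methods and define the problem. Two planners are then described and their optimality is proved. The last technical section treats trees and grid worlds, the two domains studied in [12].

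## 2 Related Work

Let $m$ be the number of transitions. One breadth-first search per goal solves (b) in time $O(nm)$. Rounding rewards to powers of $1+\epsilon$ and searching once per rounded value takes $\tilde O(m/\epsilon)$. We know of no better earlier bounds for this problem.

The AR-IGE [12] uses evenly spaced discount factors, and its number of modules was studied only experimentally. Reinke [11] later let each module record the reward and length of its trajectory, which we also do. His $n$-Step Ensemble uses fixed horizons in place of discount factors and needs $O(nm)$ work to cover all lengths.

Parametric shortest path algorithms [16] can compute the modules for all discount factors together, in time $O(nm+n^2\log n)$.

In geometric terms, (a) is an additively weighted version of the graph Voronoi diagram [6], and (b) is a multiplicatively weighted version. Exact [3] and approximate [9] algorithms for the multiplicative diagram exist in Euclidean space, but they do not apply to graph distances.

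Several of our tools are borrowed. The rate $\epsilon^{-1/2}$ is classical for approximating convex functions [14]. Hitting long paths with few vertices is due to Ullman and Yannakakis [15], with greedy variants as in [17]. The same device gives an $\tilde O(m\sqrt n)$ bound for replacement paths [13]. Reductions from $k$-cycles to distance questions appear in [2, 5], and corridors of different lengths are used for lower bounds in [4]. The new step in our reduction is to use concave rewards, so that each start state tests reachability of one prescribed goal.

## 3 Goal-Only-Reward MDPs

A deterministic goal-only-reward MDP is a directed graph with $n$ states and $m=\Omega(n)$ transitions. Goal states have no outgoing transitions. Entering goal $g$ pays $r_g$, and all other steps pay nothing. Rewards are integers in $[1,W]$ with $W=n^{O(1)}$. Time is measured on a word RAM with $O(\log n)$-bit words.

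A *choice* of $s$ is a pair $(g,t)$ for which a trajectory of $t$ steps leads from $s$ to $g$. Unlike [12], we allow trajectories that are not shortest. The choice is *$\epsilon$-optimal* if $r_g/t\ge(1-\epsilon)\rho(s)$, and *optimal* if this holds for $\epsilon=0$. Throughout, $0\le\epsilon\le1/16$.

The *all-starts problem* asks for an $\epsilon$-optimal choice, together with its first action, for every non-goal state that can reach a goal. The MDP is given as input. A learner can be simulated on this input, so lower bounds also apply to the total computation of any learner.

## 4 The Ensemble Planner and the Hub Planner

A module with *horizon* $h$ has discount factor $\gamma=e^{-1/h}$. Taking logarithms in Eq. 1(a) shows that it selects a choice of minimum cost

$$t+h\,\ell_g\ ,\qquad \ell_g=\ln(W/r_g)\ge0\ . \tag{2}$$

One backward run of Dijkstra's algorithm, with initial label $h\ell_g$ at each goal, finds this choice for all states. Algorithm 1 does this for a sparse set of horizons.

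> **Algorithm 1: Ensemble Planner**
>
> 1. Set $\delta=\sqrt\epsilon$, $h_1=1$ and $h_{j+1}=\lfloor(1+\delta)h_j\rfloor+1$.
> 2. Compute the module of every horizon $h_j<n$.
> 3. For each state, return the module choice $(g,t)$ with the largest $r_g/t$.

Algorithm 2 treats short and long trajectories separately. Let $B_j(s)$ be the largest reward reachable from $s$ within $j$ steps, or $0$ if there is none. Then

$$B_j(s)=\max\Big\{B_{j-1}(s),\ \max_{s\to s'}B_{j-1}(s')\Big\}\ . \tag{3}$$

We call $(s,j)$ a *record* if $B_j(s)>B_{j-1}(s)$. Records correspond to the non-dominated choices of [12]. The maximizing successors in Eq. 3 trace a *record path* from $s$ to a goal with reward $B_j(s)$. This path has exactly $j$ steps and repeats no state, since otherwise that reward would be reachable sooner.

A *hub pass* at state $u$ computes, for every state, the best choice whose trajectory visits $u$.

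> **Algorithm 2: Hub Planner**
>
> 1. Set $D=\lceil\sqrt{n\ln n}\,\rceil$ and compute $B_0,\dots,B_D$.
> 2. Collect one record path for each record of the form $(s,D)$.
> 3. While some collected path contains no hub, make a hub of the state that lies on the most such paths.
> 4. Perform a hub pass at every hub.
> 5. For each state, return the best of its records and hub choices.

## 5 Optimality

We establish three points:

1. Algorithm 1 is $\epsilon$-optimal and uses the fewest possible modules, up to a constant factor (Theorem 1).
2. Algorithm 2 is exact and takes time $\tilde O(m\sqrt n)$ (Theorem 2).
3. Under the $k$-Cycle Hypothesis, the faster of the two cannot be polynomially improved on MDPs with a bounded number of actions (Theorem 3).

### 5.1 Preliminaries

Let $(g^*,T)$ be an optimal choice. Its trajectory is a shortest path, so $T<n$. A non-optimal choice $(g,t)$ of the same state satisfies $r_{g^*}t\ge r_gT+1$. Therefore

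$$\frac{r_g/t}{\rho(s)}\le\frac{r_gT}{r_gT+1}\le1-\frac1{Wn}\ . \tag{4}$$

Set $\eta=1/(4Wn)$. In all computations, $\ell_g$ is replaced by a non-negative $O(\log n)$-bit number within $\eta/2$ of it. A module then minimizes Eq. 2 up to an additive error $h\eta$.

Both of our lower bounds use a goal with reward $\sqrt y$ at distance $x+y$. For fixed $x$, its reward per step is largest at $y=x$, where it equals $1/(2\sqrt x)$. Relative to this maximum, its reward per step is

$$\psi(x,y)=\frac{2\sqrt{xy}}{x+y}=\sqrt{1-\Big(\frac{x-y}{x+y}\Big)^2}\ . \tag{5}$$

### 5.2 Size of the Ensemble

Define $M(n,\epsilon)=\epsilon^{-1/2}\ln(1+n\sqrt\epsilon)$ and $M(n,0)=n$.

**Theorem 1.** *Algorithm 1 solves the all-starts problem with $O(M(n,\epsilon))$ modules, in time $\tilde O(m\,M(n,\epsilon))$. Conversely, there is an MDP with $n$ states and at most two actions per state in which $\Omega(M(n,\epsilon))$ deterministic stationary policies are needed to give every start state an $\epsilon$-optimal one.*

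For the first part, we show that a mismatch between the horizon and the optimal length causes only a second-order loss.

**Lemma 1.** *Let $(g^*,T)$ be an optimal choice of $s$, and let $h\le T\le(1+\sqrt\epsilon)h$. Every choice $(g,t)$ of $s$ with*

$$t+h\ell_g\le T+h\ell_{g^*}+h\eta$$

*is $\epsilon$-optimal.*

The assumption gives $\ln(r_g/r_{g^*})\ge(t-T)/h-\eta$. The function $\varphi(z)=z-1-\ln z$ is non-negative, and $\varphi(z)\le(z-1)^2/2$ for $z\ge1$. Hence

$$\ln\frac{r_g/t}{r_{g^*}/T}\ \ge\ \varphi(t/h)-\varphi(T/h)-\eta\ \ge\ -\frac\epsilon2-\eta\ .$$

The choice thus attains at least the fraction $1-\epsilon/2-\eta$ of $\rho(s)$. If $\epsilon\ge2\eta$, this is at least $1-\epsilon$. Otherwise it exceeds $1-2\eta$, and Eq. 4 shows that the choice is optimal. This proves Lemma 1.

Every integer $1\le T<n$ lies in some interval $[h_j,(1+\delta)h_j]$, so Algorithm 1 is correct. For $\epsilon=0$ it has $n-1$ modules. For $\epsilon>0$, averaging $h_{j+1}\ge h_j+1$ and $h_{j+1}\ge(1+\delta)h_j$ gives

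$$h_{j+1}+1/\delta\ \ge\ (1+\delta/2)(h_j+1/\delta)\ .$$

The number of modules is therefore at most $1+\ln(1+n\delta)/\ln(1+\delta/2)=O(M(n,\epsilon))$. Each costs one run of Dijkstra's algorithm.

For the converse we may assume $\epsilon\ge n^{-2}$, because $M(n,\epsilon)\le n=O(M(n,n^{-2}))$. Let $K=\lfloor n/3\rfloor$ and take the corridor

$$s_K\to\dots\to s_1\to u_0\to\dots\to u_{K-1}\ .$$

For $y=1,\dots,K$, add an exit from $u_{y-1}$ to a goal $g_y$ with reward $\lceil n^2\sqrt y\rceil$. Then $d(s_x,g_y)=x+y$. A deterministic stationary policy sends all $s_x$ to the same goal $g_y$.

If this goal is $\epsilon$-optimal for $s_x$, comparison with $g_x$ gives $(1+\epsilon)\psi(x,y)\ge1-\epsilon$. Thus $\psi(x,y)\ge1-2\epsilon$, and Eq. 5 gives $|x-y|\le2\delta(x+y)$. Since $\delta\le1/4$, the numbers $x$ and $y$ differ by a factor of at most $1+8\delta$. The indices served by one policy therefore lie in $[x_0,(1+32\delta)x_0]$, where $x_0$ is the smallest of them.

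Give index $x$ the weight $1/(1+\delta x)$. One policy serves weight at most $(1+32\delta x_0)/(1+\delta x_0)\le32$. The total weight is

$$\sum_{x=1}^K\frac1{1+\delta x}\ \ge\ \frac12\int_0^K\frac{dx}{1+\delta x}\ =\ \frac{\ln(1+\delta K)}{2\delta}\ =\ \Omega(M(n,\epsilon))\ .$$

This completes the proof of Theorem 1. In particular, an exact tabular ensemble that follows one module per episode needs $\Omega(n^2)$ entries, whatever objectives its modules optimize.

### 5.3 Exact Planning in Subquadratic Time

**Theorem 2.** *Algorithm 2 solves the all-starts problem exactly, in deterministic time $O(m\sqrt{n\log n})$.*

We first show that hub passes are cheap (Lemma 2). We then show that optimal trajectories end in records (Lemma 3), which allows hubs to be placed before these trajectories are known.

**Lemma 2.** *Given $k$ pairs $(g,t)$ sorted by $t$, a pair minimizing $(x+t)/r_g$ can be found for all $x=0,\dots,X$ in total time $O(k+X)$. Consequently, a hub pass takes time $O(m)$.*

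One scan removes dominated pairs and leaves rewards that increase with $t$. The lines $x\mapsto(x+t)/r_g$ are then sorted by slope. The usual stack algorithm builds their lower envelope in time $O(k)$, and one sweep evaluates it at all $x$.

For a hub pass at $u$, a forward breadth-first search lists the pairs $(g,d(u,g))$ in sorted order. A backward search gives each state $s$ its offset $x=d(s,u)<n$. Evaluating the envelope at this offset gives the best choice through $u$. This proves Lemma 2.

**Lemma 3.** *Suppose an optimal trajectory has $T$ steps and reward $r^*$. For $1\le j\le T$, let $u$ be its state $j$ steps before the end. Then $(u,j)$ is a record and $B_j(u)=r^*$.*

The trajectory itself shows $B_j(u)\ge r^*$. If $B_j(u)>r^*$, replacing its last $j$ steps gives more reward in no more time. If $B_{j-1}(u)\ge r^*$, a replacement gives at least the same reward in less time. Both contradict optimality, which proves Lemma 3.

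Now fix a start state $s$ and an optimal trajectory of length $T$. If $T\le D$, Lemma 3 with $j=T$ shows that a computed record of $s$ is optimal.

If $T>D$, apply Lemma 3 with $j=D$ and replace the last $D$ steps by the collected record path of $(u,D)$. Reward and length are unchanged, and the new trajectory contains a hub. The pass at this hub therefore returns an optimal choice of $s$.

Steps 1 and 2 take time $O(mD)$. There are at most $n$ collected paths, each with more than $D$ distinct states. Each new hub thus meets at least a fraction $D/n$ of the remaining paths, so at most $1+(n/D)\ln n$ hubs are chosen. Maintaining the path counts costs $O(nD)$ in total. Selecting a hub and performing its pass costs $O(m)$. The total time is

$$O\Big(mD+\frac{mn\ln n}{D}\Big)=O\big(m\sqrt{n\log n}\big)\ ,$$

which proves Theorem 2.

### 5.4 A Lower Bound for All Algorithms

We use the following standard assumption of fine-grained complexity [2, 5].

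**$k$-Cycle Hypothesis.** *For every $c>0$ there is a $k$ such that no bounded-error randomized algorithm decides in time $O(p^{2-c})$ whether a directed graph with $p$ edges contains a cycle of length $k$.*

**Theorem 3.** *Assume the $k$-Cycle Hypothesis, and fix $a\in(0,1]$ and $c>0$. No bounded-error randomized algorithm solves the all-starts problem with $\epsilon=n^{-a}$ in time $O(n^{1+a/2-c})$. This holds even if states have at most three actions, all transitions between non-goal states are reversible, and only the first actions are requested.*

An exact algorithm also solves the case $a=1$, so it cannot run in time $O(n^{3/2-c})$.

Suppose such an algorithm exists, with $c<a/2$ without loss of generality. Fix $k$ and a directed graph with $p$ edges and no isolated vertices, where $p$ is large. We turn cycle detection into $O(p)$ distance questions and answer $\Theta(n^{a/2})$ of them with each MDP.

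**Distance questions.** Color the vertices at random with $0,\dots,k-1$, and keep only edges from color $i$ to color $i+1 \bmod k$ [1]. Split each vertex of color 0 into a source $v$, which keeps the outgoing edges, and a sink $v'$, which keeps the incoming ones.

A path from $v$ to $v'$ is a $k$-cycle of the input. Conversely, a given $k$-cycle yields such a path with probability at least $k^{-k}$. A constant number of colorings therefore suffices.

To bound the degrees, let $w=\lceil\log_2p\rceil$. Replace each vertex by an edge from an *in-root* to an *out-root*. If the vertex has incoming edges, attach to its in-root a binary tree with one leaf per such edge, all at depth $w$. Tree nodes may have a single child. Do the same at the out-root for outgoing edges, and let each original edge join its two leaves. Finally, forget all directions.

The resulting graph has $O(p\log p)$ vertices and maximum degree three. Its edges join consecutive levels $0,\dots,L$, where $L=k(2w+2)+1$. In-roots of sources have level 0, out-roots of sinks have level $L$, and both have degree one.

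A path from level 0 to level $L$ has at least $L$ steps, with equality exactly when every step increases the level. Hence the in-root of a source and the out-root of a sink have distance at least $L$, with equality exactly when the source reaches the sink in the directed graph.

**The MDP.** Choose $n=\Theta(p\log p)$ at least twice the size of this graph, and set

$$q=\lfloor n^{a/2}/18\rfloor\ ,\qquad X=L+q\ ,\qquad\theta=\frac1{8X^2}\ .$$

Since $L=O(\log p)$, we have $X\le n^{a/2}/9$ and therefore $\epsilon\le\theta/10$.

Divide the sources into groups of at most $q$. For one group $v_1,v_2,\dots$, put $x_i=L+i$ and add, for each $i$:

- a corridor of $x_i$ steps from a new state $s_i$ to the in-root of $v_i$;
- a corridor of $i$ steps from the out-root of $v_i'$ to a goal $g_i$ with reward $\sqrt{x_i}$;
- a decoy goal $z_i$, one step from $s_i$, with reward $(1-\theta/2)/(2\sqrt{x_i})$.

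This adds at most $3qX\le n/2$ states, and we pad to exactly $n$. Every edge can be used in both directions, except that goals cannot be left.

**The optimal first action.** We have $d(s_i,g_j)\ge x_i+L+j=x_i+x_j$, with equality exactly when $v_i$ reaches $v_j'$. For $j\ne i$, the decoy $z_j$ is also at distance at least $x_i+x_j$, and it pays less than $\sqrt{x_j}$. Multiplied by $2\sqrt{x_i}$, the best rewards per step from $s_i$ are:

| Goal | Normalized reward per step |
|---|---|
| $g_i$, if $v_i$ reaches $v_i'$ | $1$ |
| $z_i$ | $1-\theta/2$ |
| $g_i$, otherwise | at most $2x_i/(2x_i+1)\le1-\theta$ |
| $g_j$ or $z_j$ with $j\ne i$ | at most $\psi(x_i,x_j)\le\sqrt{1-1/(4X^2)}\le1-\theta$ |

To obtain integer rewards, multiply them by $n^2$ and round up. Each was at least $1/(4\sqrt X)$, so the relative rounding error is at most $4\sqrt X/n^2\le\theta/10$. An $\epsilon$-optimal choice of the rounded MDP thus attains at least the fraction

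$$\frac{1-\theta/10}{1+\theta/10}\ \ge\ 1-\frac\theta5$$

of the unrounded optimum.

If $v_i$ reaches $v_i'$, this rules out $z_i$. Otherwise it rules out every goal except $z_i$, because $1-\theta<(1-\theta/5)(1-\theta/2)$. In that case it also rules out detours before $z_i$, which lose a factor of at least two. The first action at $s_i$ therefore enters the corridor if and only if $v_i$ reaches $v_i'$.

**Running time.** There are $O(p/q)$ groups. For each we build the MDP, run the algorithm $O(\log p)$ times, and take majority answers. This detects $k$-cycles in time

$$\tilde O\Big(\frac pq\,n^{1+a/2-c}\Big)=\tilde O(p^{2-c})\ .$$

The constant $c$ does not depend on $k$, which contradicts the hypothesis and proves Theorem 3.

## 6 Tree and Grid World MDPs

The experiments in [12] use trees and grid worlds. Both can be solved faster than Theorem 3 permits in general. We assume that self-loops and parallel transitions have been removed, so that $m=O(n)$.

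In a tree, perform a hub pass at a centroid, delete it, and recurse on the components. An optimal trajectory stays in one component until one of its states is selected, and that pass finds its value. This solves the problem exactly in time $O(n\log n)$.

The same recursion with planar separators would take $O(n^{3/2})$. Discounting allows us to do better, because Eq. 2 makes each module a shortest path problem, which can be solved on a small subset of the states alone.

**Theorem 4.** *If the transition graph is planar, the all-starts problem can be solved in time $\tilde O(n\cdot\min\{\epsilon^{-1/4},n^{1/3}\})$, with failure probability at most $n^{-2}$. In particular, it can be solved exactly in time $\tilde O(n^{4/3})$.*

We use two published results about planar graphs.

**Division [10].** For $b<n$, the edges of a triangulated, biconnected planar graph can be divided in linear time into $O(n/b)$ *pieces* with $O(b)$ vertices each. Each piece shares $O(\sqrt b)$ *boundary vertices* with other pieces, and these lie on $O(1)$ of its faces.

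**Fast Dijkstra search [7, 8].** Suppose arc lengths are non-negative and the distances within each piece between its boundary vertices are given. Dijkstra's algorithm on the union of these complete directed graphs can be implemented in time $\tilde O(n/\sqrt b)$. As usual for Dijkstra's algorithm, it may be started from arbitrary initial labels.

To apply them, triangulate the underlying graph and regard each edge as two arcs. Transitions have length one. All other arcs receive a polynomially large length that exceeds every cost in Eq. 2 with $t,h<n$. Results that use such an arc are discarded.

**Lemma 4.** *Let $H$ be a set of $b\le n^{2/3}$ integer horizons below $n$. In a planar MDP, time $\tilde O(n\sqrt b)$ suffices to find an $\epsilon$-optimal choice for every state that has an optimal length $T\in[h,(1+\sqrt\epsilon)h]$ for some $h\in H$.*

Compute a division with parameter $b$, and let $d_P$ denote distance within piece $P$. There are $O(n/\sqrt b)$ pairs $(P,u)$ of a piece and one of its boundary states. We proceed in five steps.

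1. For each pair $(P,u)$, compute the distances to and from $u$ within $P$. This costs $\tilde O(b)$ per pair.
2. For each pair and each $h\in H$, compute $\min_{g\in P}\{d_P(u,g)+h\ell_g\}$. This evaluates the lower envelope of $O(b)$ lines in $h$ at $b$ points, and costs $\tilde O(b)$ per pair.
3. For each $h\in H$, label each boundary state with its smallest value from step 2. Run the fast Dijkstra search backward, passing the goal and step count along with each label. This costs $\tilde O(n/\sqrt b)$ per horizon.
4. For each pair $(P,u)$, sort the at most $b$ choices found at $u$. Use Lemma 2 to find the best of them for each $s\in P$, with offset $d_P(s,u)$. This costs $\tilde O(b)$ per pair.
5. Run Algorithm 2 on the transitions of each piece. This costs $\tilde O(b^{3/2})$ per piece.

Each step takes $\tilde O(n\sqrt b)$ in total. Every state keeps its best choice from steps 4 and 5.

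A path from a boundary state to a goal splits into segments within pieces that join boundary states, followed by one last segment within a piece. Step 3 therefore gives each boundary state the choice of module $h$ in the whole MDP.

Now take an optimal trajectory from $s$ with choice $(g^*,T)$ and a matching horizon $h$. Let $P$ contain its first transition. If the trajectory stays in $P$, step 5 finds an optimal choice.

Otherwise it first leaves $P$ at a boundary state $u$, after $x=d_P(s,u)$ steps. Its remainder is the choice $(g^*,T-x)$ of $u$. The choice $(g,t)$ of module $h$ at $u$ thus satisfies

$$(x+t)+h\ell_g\ \le\ T+h\ell_{g^*}+h\eta\ .$$

By Lemma 1, $(g,x+t)$ is $\epsilon$-optimal for $s$. Step 4 returns a choice at least as good, which proves Lemma 4.

For the exact problem, let $D=\lfloor n^{2/3}\rfloor$ and apply Lemma 4 with $H=\{1,\dots,D\}$ and $\epsilon=0$. In time $\tilde O(n^{4/3})$, this settles all states that have an optimal length at most $D$.

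For the other states, perform hub passes at $\lceil3(n/D)\ln n\rceil$ independent, uniformly random states. This also takes $\tilde O(n^{4/3})$. Fix one optimal trajectory per remaining state. It has more than $D$ distinct states, so it is missed with probability at most $n^{-3}$. A union bound gives total failure probability at most $n^{-2}$.

For $\epsilon>0$, Algorithm 1 has $\tilde O(\epsilon^{-1/2})$ horizons. If their number is at most $n^{2/3}$, we use them in Lemma 4, and otherwise we use the exact algorithm. This proves Theorem 4.

## 7 Conclusion

Under the $k$-Cycle Hypothesis, the repeated work of a $\gamma$-ensemble is forced by the average reward objective for all relative errors down to $1/n$. In this range, and with a bounded number of actions, even an algorithm that knows the model cannot be polynomially faster than a well-spaced ensemble. For smaller errors, ensembles must keep growing to quadratic size, while the hub planner is already exact in time $\tilde O(n^{3/2})$.

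These results concern computation and say nothing about the amount of exploration a learner needs. We have no matching lower bound for the planar exponent $4/3$, and it remains open whether grid worlds with walls can be solved exactly in nearly linear time.
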